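# A Short Proof of Convergence for Hide-and-Seek Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hide-and-Seek is the simulated annealing algorithm of Romeijn and Smith for maximizing a continuous function over a compact body in $\mathbb{R}^d$. Suppose that its search directions have a density bounded away from zero, and that its temperatures, which may depend on the history of the run, tend to zero in probability. Then the objective function values converge in probability to the global maximum, at whatever speed the cooling takes place. We give a short, self-contained proof of this theorem, which is due to Bélisle. In each iteration the expected shortfall below a near-optimal level shrinks by a fixed factor, up to an error no larger than the expected temperature. The same inequality gives a finite-time error bound.

**Key words.** Simulated annealing, Hide-and-Seek, adaptive cooling, global optimization, drift inequality

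## 1. Introduction

We are concerned with the problem

$$\max_{x\in S} f(x), \tag{P}$$

in which $f$ is continuous and $S\subset\mathbb{R}^d$ is a compact body, that is, a nonempty bounded set which is the closure of its interior. Let $f^*$ be the optimal value, and for $\varepsilon>0$ let

$$S_\varepsilon=\{x\in S: f(x)\geqslant f^*-\varepsilon\}.$$

Romeijn and Smith (1994) attack (P) with the Hide-and-Seek algorithm. It draws a candidate from a random line through the current point, and accepts or rejects it by the rule of Metropolis *et al.* (1953). The central theorem of their paper (Theorem 3.2 there) concerns direction densities bounded away from zero. It says that the function values converge to $f^*$ in probability under every adaptive cooling schedule that tends to zero in probability. For annealing with local moves on a finite set, by contrast, the cooling generally has to be slow (Hajek, 1988).

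Romeijn and Smith take the proof from Bélisle (1992). His argument, which we summarize from memory, examines a block of consecutive iterations and two nested level sets. It bounds separately the probabilities that the block misses the inner set, that it jumps from the inner set to a point outside the outer one, and that it steps into the shell between them. The block length, the inner level and the starting time are then chosen in turn to make all three small. Ghate and Smith (2008) extend the theorem to stochastic acceptance probabilities. Gerber and Bornn (2017) obtain almost sure convergence for schedules with $\sum_n T_n\log n<\infty$ by bounding the accepted deteriorations and summing the bounds.

Our proof examines one iteration and one level set. Instead of the probability of lying outside $S_\varepsilon$, it follows the expected *amount* by which the function value falls short of $f^*-\varepsilon$. A small deterioration can carry a point out of $S_\varepsilon$, but it can only add a small amount to the shortfall. Blocks, shells and the classification of moves are therefore unnecessary. So are the transition density of the walk and its limiting distribution at a fixed temperature.

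The ingredients have a history. Repeated chances of hitting a level set are the classical source of convergence in random search (Solis and Wets, 1981). The view of annealing as an ascent method perturbed by small losses is present in Gerber and Bornn (2017). Estimating the expected one-step change of a potential is the method of drift analysis (Hajek, 1982; Doerr *et al.*, 2012). Our contribution is to combine these in the single inequality (5) below, which we have not seen used for this theorem. No result from these papers is needed in the proof.

Section 2 describes the candidate generator and shows that it can reach any ball in $S$. Section 3 defines the algorithm and proves the theorem. Section 4 notes which assumptions were used.

## 2. The Candidate Generator

### 2.1. SAMPLING ALONG A RANDOM LINE

Let $\sigma$ be the uniform distribution on the unit sphere $\partial D$ in $\mathbb{R}^d$. The *direction distribution* $\nu$ is a probability measure on $\partial D$ whose density with respect to $\sigma$ is at least some constant $h_0>0$. A candidate $Y$ is generated from $x\in S$ as follows.

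*Step 1:* Draw $\theta$ from $\nu$.

*Step 2:* Draw $\lambda$ uniformly from $\Lambda=\{\lambda\in\mathbb{R}: x+\lambda\theta\in S\}$.

*Step 3:* Return $Y=x+\lambda\theta$.

If $x$ is a boundary point, $\Lambda$ may have Lebesgue measure zero. In that case we put $Y=x$. Any other measurable choice of a point of $S$ would serve equally well.

### 2.2. GLOBAL REACH

**LEMMA 2.1.** *For every open ball $B\subset S$ there is a $p>0$ such that $\Pr[Y\in B]\geqslant p$ from every point $x\in S$.*

*Proof.* Let $B$ have center $z$ and radius $2r$, and let $\Delta$ be the diameter of $S$. Write $z=x+\rho u$ with $u\in\partial D$ and $0\leqslant\rho\leqslant\Delta$. If $\|\theta-u\|<r/\Delta$ and $|\lambda-\rho|<r$, then

$$\|x+\lambda\theta-z\|\leqslant|\lambda-\rho|+\rho\,\|\theta-u\|<2r .$$

Thus for each such $\theta$ an interval of step sizes of length $2r$ leads into $B$, while $\Lambda$ has measure at most $\Delta$. Hence

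$$\Pr[Y\in B]\geqslant h_0\,\sigma\{\theta:\|\theta-u\|<r/\Delta\}\cdot\frac{2r}{\Delta}.$$

The right-hand side is positive, and by rotational symmetry it does not depend on $u$. □

## 3. The Hide-and-Seek Algorithm

### 3.1. DEFINITION

Fix a starting point $X_0=x_0\in S$. The temperature in iteration $n$ is $T_n=t_n(X_0,\ldots,X_n)$, where $t_n:S^{n+1}\to[0,\infty]$ is measurable. The algorithm generates a candidate $Y_{n+1}$ from $X_n$ as in Section 2.1, and sets $X_{n+1}=Y_{n+1}$ with probability

$$\min\{1,\mathrm{e}^{(f(Y_{n+1})-f(X_n))/T_n}\}. \tag{1}$$

Otherwise it sets $X_{n+1}=X_n$. When $T_n=\infty$ every candidate is accepted. When $T_n=0$ a candidate is accepted exactly if it is no worse than $X_n$.

Each random draw uses fresh randomness. We write $\mathcal{F}_n$ for the $\sigma$-field generated by the draws preceding iteration $n$, so that $X_n$ and $T_n$ are $\mathcal{F}_n$-measurable. We also put $M=f^*-\min_S f<\infty$ and $a^+=\max\{a,0\}$.

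Since $f$ is continuous and the interior of $S$ is dense in $S$, some interior point has value greater than $f^*-\varepsilon$. So $S_\varepsilon$ contains an open ball, and Lemma 2.1 provides $p=p(\varepsilon)>0$ with

$$\Pr[Y_{n+1}\in S_\varepsilon\mid\mathcal{F}_n]\geqslant p\quad\text{for all } n. \tag{2}$$

### 3.2. CONVERGENCE

**THEOREM 3.1** (Bélisle, 1992; Romeijn and Smith, 1994, Theorem 3.2). *Let $f$ be continuous on the compact body $S$, and let $\nu$ have a density bounded away from zero. Start Hide-and-Seek at any $x_0\in S$, and suppose that $T_n\to0$ in probability. Then for every $\varepsilon>0$,*

$$\Pr[f(X_n)<f^*-\varepsilon]\to0\quad\text{as } n\to\infty.$$

*Proof.* Fix $\varepsilon>0$ and take $p$ from (2). Define the *shortfall* and the *loss* by

$$Z_n=(f^*-\varepsilon-f(X_n))^+,\qquad L_n=(f(X_n)-f(X_{n+1}))^+ .$$

Both lie in $[0,M]$. An improving candidate is always accepted, so $f(X_{n+1})=\max\{f(X_n),f(Y_{n+1})\}-L_n$. The shortfall of this maximum is at most $Z_n$, and it is zero if $Y_{n+1}\in S_\varepsilon$. Therefore

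$$Z_{n+1}\leqslant Z_n\,1_{\{Y_{n+1}\notin S_\varepsilon\}}+L_n. \tag{3}$$

Now condition on $\mathcal{F}_n$ and $Y_{n+1}$. A loss can occur only if the candidate is worse than $X_n$ by some $a\in(0,M]$, and then by (1) the expected loss is $a\,\mathrm{e}^{-a/T_n}$. This is at most $M$. It is also at most $T_n$, because $s\mathrm{e}^{-s}\leqslant1$ (the cases $T_n=0$ and $T_n=\infty$ are trivial). Hence

$$\mathrm{E}L_n\leqslant\mathrm{E}\min\{M,T_n\}. \tag{4}$$

Taking expectations in (3) and using (2) and (4), we obtain

$$\mathrm{E}Z_{n+1}\leqslant(1-p)\,\mathrm{E}Z_n+\mathrm{E}\min\{M,T_n\}. \tag{5}$$

The last term tends to zero by bounded convergence. So the finite number $\ell=\limsup_n\mathrm{E}Z_n$ satisfies $\ell\leqslant(1-p)\ell$, which forces $\ell=0$. By Markov's inequality,

$$\Pr[f(X_n)<f^*-2\varepsilon]=\Pr[Z_n>\varepsilon]\leqslant\mathrm{E}Z_n/\varepsilon\to0.$$

As $\varepsilon$ was arbitrary, the theorem follows. □

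**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, the distance from $X_n$ to the set of global maximizers tends to zero in probability, and $\max_{k\leqslant n}f(X_k)\to f^*$ almost surely.*

*Proof.* By compactness, every neighborhood of the set of maximizers contains some $S_\varepsilon$, which gives the first claim. The record values are nondecreasing and converge to $f^*$ in probability, which gives the second. □

**REMARKS ON THEOREM 3.1.**

1. Inequality (5) holds for every cooling schedule. Iterating it, and using $f^*-f(X_n)\leqslant\varepsilon+Z_n$, gives the finite-time bound

$$f^*-\mathrm{E}f(X_n)\leqslant\varepsilon+M(1-p)^n+\sum_{k=0}^{n-1}(1-p)^{n-1-k}\,\mathrm{E}\min\{M,T_k\},$$

for every $\varepsilon>0$, with $p=p(\varepsilon)$ as in (2).

2. Unless $f$ is constant, the condition on the temperatures is also necessary. Choose $\varepsilon>0$ and a ball in $S$ on which $f<f^*-\varepsilon$, and let $p'$ be its constant in Lemma 2.1. When $T_n>t>0$, every candidate is accepted with probability at least $\mathrm{e}^{-M/t}$. Hence

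$$\Pr[f(X_{n+1})<f^*-\varepsilon]\geqslant p'\,\mathrm{e}^{-M/t}\Pr[T_n>t].$$

So if $f(X_n)\to f^*$ in probability, then $T_n\to0$ in probability.

## 4. Concluding Remarks

The proof of Theorem 3.1 used four facts: $f$ is bounded, the candidates satisfy (2), improvements are always accepted, and $\mathrm{E}L_n\to0$. It therefore applies unchanged to any candidate generator whose density on $S$ is uniformly bounded away from zero, the class studied by Bélisle (1992), with no continuity requirement on the generator.

For Hide-and-Seek itself, we did not need the assumption of Romeijn and Smith that the boundary of $S$ has measure zero. The assumption on $\nu$ can also be relaxed: it is enough that $\nu$ gives positive mass to every nonempty open subset of $\partial D$. To see this, cover $\partial D$ by finitely many open caps of radius $r/(2\Delta)$. Every cap of radius $r/\Delta$ contains one of them, so its $\nu$-measure is bounded below uniformly in its center, and this is all that Lemma 2.1 requires.
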